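# The Price of Removing Redundancy in Calderón Preconditioning at Multi-Screens

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient-space boundary element methods on multi-screens carry redundant degrees of freedom. We determine how much block diagonal preconditioning must deteriorate when these are deleted. We treat the Neumann problem at a fixed wave number $\kappa\ge0$, for $m\ge3$ square panels joined along an edge, with linear elements on quasi-uniform meshes.

Let $N$ be the dimension of the discrete jump space, and suppose that nodal basis functions are deleted until at most $R$ redundant ones remain. The best spectral condition number that the block Calderón preconditioner of Cools and Urzúa-Torres can then attain has the exact order
$$|\log h|^2\,\log\Big(2+\frac{N}{1+R}\Big).$$
So their $O(|\log h|^2)$ bound is sharp, and it requires redundancy proportional to $N$. Their single strip reduction of a triple junction has condition number of order $|\log h|^4$. We construct a cyclic reduction, also free of redundancy, with the optimal order $|\log h|^3$. For $\kappa=0$ and arbitrary symmetric positive definite blocks, the optimal order is $\log^2(2+N/(1+R))$.

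## 1 Introduction

We consider sound-hard scattering by a multi-screen $\Gamma\subset\mathbb R^3$ made of thin panels that meet along a junction. The field solves
$$-\Delta U-\kappa^2U=0\ \text{ in }\mathbb R^3\setminus\Gamma,\qquad \partial U/\partial\mathbf n=f_N\ \text{ on }\Gamma ,$$
with the Sommerfeld condition if $\kappa>0$ and decay at infinity if $\kappa=0$. Our aim is to find the limits of block diagonal preconditioning for the associated hypersingular boundary integral equation (BIE).

Claeys and Hiptmair [6] formulated this BIE in a quotient of trace spaces. Quotient-space BEM [5] discretizes every side of $\Gamma$ separately, which gives a singular but consistent linear system. Cools and Urzúa-Torres [7] precondition this system with one single layer operator per side and obtain a condition number $O(|\log h|^2)$. This matches the logarithmic behaviour known for simple screens [13]. The projection that their Neumann estimate assumes was constructed by Averseng [1].

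Since about half of the unknowns are redundant, [7, Section 4] proposes three ways of deleting some of them: *partial reduction*, *fixed overlap* and *single strip*. Only the last removes all redundancy. It is argued there that the condition number estimates carry over as long as the reduced duality pairing is stable. It is also noted that this stability may depend on $h$ for the single strip, but the dependence is not quantified.

We find the exact growth rates for these strategies, and the best rate over all ways of deleting nodal basis functions. For the geometry and meshes of Section 2, and with $\Lambda(R)=\log(2+N/(1+R))$, the results are as follows.

| Spaces | Redundancy | Blocks | Order of the condition number |
|---|---|---|---|
| full | $\simeq N$ | Calderón | $\lvert\log h\rvert^2$ |
| partial or fixed overlap, $m=3$ | $\simeq N$ | Calderón | $\lvert\log h\rvert^2$ |
| single strip, $m=3$ | $0$ | Calderón | $\lvert\log h\rvert^4$ |
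| cyclic, without overlap | $0$ | Calderón | $\lvert\log h\rvert^3$ |
| best possible | $\le R$ | Calderón | $\lvert\log h\rvert^2\Lambda(R)$ |
| best possible | $\le R$ | best positive definite, $\kappa=0$ | $\Lambda(R)^2$ |

The closest earlier results concern prescribed decompositions. Tran [17] proved an upper bound $O(1+\log^2(H/\delta))$ for Schwarz methods with overlap $\delta$ for hypersingular equations on curves. Brenner [3] proved lower bounds for finite element Schwarz methods with small overlap. Averseng, Claeys and Hiptmair [2] proved a $\log^2(H/h)$ upper bound for substructuring on multi-screens and observed its sharpness numerically. Their Remark 2.4 interprets [7] as an overlapping Schwarz method with inexact solvers, and we adopt that view.

Our lower bounds must cover arbitrary, possibly very irregular, sets of retained nodes. Section 3 handles these through an obstruction at the junction. Without redundancy, a decomposition of small energy has to assign the sides of $\Gamma$ to the panels in cyclic order, and such an assignment cannot persist down to the junction. Section 4 gives matching upper bounds, and Section 5 treats general blocks. Auxiliary results, including the passage from $\kappa=0$ to $\kappa>0$, are proved in the Appendix.

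## 2 Quotient-Space Setting

### 2.1 Geometry

Let $m\ge3$, and let $\boldsymbol\tau_1,\dots,\boldsymbol\tau_m$ be distinct unit vectors orthogonal to $\mathbf e_3$, numbered counterclockwise. Indices are taken modulo $m$. We set
$$\Gamma_i=\{s\boldsymbol\tau_i+z\mathbf e_3:\ 0\le s,z\le1\},\qquad \Gamma=\bigcup_i\Gamma_i,\qquad \mathbf n_i=\mathbf e_3\times\boldsymbol\tau_i .$$
The junction is $\Sigma=\{s=0\}$, and $\partial\Gamma$ is the union of the other edges. This is a multi-screen of type A in the sense of [7].

The sides of $\Gamma$ are the *sheets* $\mathcal I_l=\Gamma_l\cup\Gamma_{l+1}$. The sheet $\mathcal I_l$ lies in the boundary of the infinite wedge $\Omega_l$ between its two panels. We unfold $\partial\Omega_l$ onto $\mathbb R^2$ with coordinates $(t,z)$, where $t=s$ on $\Gamma_l$ and $t=-s$ on $\Gamma_{l+1}$. Functions on $\mathcal I_l$ are extended by zero, and $\|\cdot\|_\sigma$ is the norm of $H^\sigma(\mathbb R^2)$.

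The panels carry shape-regular, quasi-uniform triangulations that match on $\Sigma$, with maximal diameter $h\le h_0$. A *node* is a vertex not on $\partial\Gamma$, and $\mathcal N_l$ is the set of nodes of $\mathcal I_l$. For $a\in\mathcal N_l$, let $\varphi_a$ be the hat function on $\mathcal I_l$, let $D_a\subset\mathcal I_l$ be the barycentric dual cell [4], and let $\bar v(a)$ be the mean of $v$ over $D_a$. We write $a\sim b$ for neighbouring nodes, $I_h$ for nodal interpolation, and
$$L_d=1+|\log d| .$$

The number $h_0$ and the constants in $\lesssim$ and $\simeq$ may depend on $\Gamma$, $\kappa$, the mesh regularity and, where one appears, a fixed integer $n$. They never depend on $h$ or on the reduction.

### 2.2 Jumps and the hypersingular BIE

A discrete multi-trace is a tuple $u=(u_l)$ with $u_l\in\operatorname{span}\{\varphi_a:a\in\mathcal N_l\}$. Its jump $Ju=\sum_lJ_lu_l$ is given by
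$$(Ju)_i=u_i-u_{i-1}\quad\text{on }\Gamma_i .$$
The range $Z_h$ of $J$ consists of all tuples $j=(j_i)$ of continuous piecewise linear functions with $j_i=0$ on $\partial\Gamma$ and $\sum_ij_i=0$ on $\Sigma$. Its dimension is $N\simeq h^{-2}$.

Let $\mathcal G_\kappa(x)=e^{\mathrm i\kappa|x|}/(4\pi|x|)$ and $F_j=\sum_ij_i\mathbf n_i\delta_{\Gamma_i}$. Because of the conditions on $j$, the distribution $\operatorname{curl}F_j$ has no line terms. The hypersingular form of [7] is therefore
$$\mathsf a_\kappa(j,j')=\langle\mathcal G_\kappa*\operatorname{curl}F_j,\operatorname{curl}F_{j'}\rangle-\kappa^2\langle\mathcal G_\kappa*F_j,F_{j'}\rangle .$$
We denote its matrix in a real basis of $Z_h$ by $A_\kappa$, and abbreviate $\mathsf a(j)=\mathsf a_0(j,j)$. The single layer operator on a sheet is $\mathsf V_\kappa$.

We use three standard facts [8, 12, 14]. First, for functions supported in $\mathcal I_l$,
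$$\mathsf a(J_lu_l)\simeq\|u_l\|_{1/2}^2,\qquad\langle\mathsf V_0\psi,\psi\rangle\simeq\|\psi\|_{-1/2}^2. \tag{1}$$
Second, continuous piecewise linear $u_l$ and piecewise constant $\psi$ satisfy
$$h\|\nabla u_l\|_0^2\lesssim\|u_l\|_{1/2}^2\lesssim h^{-1}\|u_l\|_0^2,\qquad \|\psi\|_0^2\lesssim h^{-1}\|\psi\|_{-1/2}^2. \tag{2}$$
Third, for $v\in H^{1/2}(\mathbb R^2)$ supported in $\mathcal I_l$, the Clément operator $\Pi v=\sum_{a\in\mathcal N_l}\bar v(a)\varphi_a$ satisfies
$$\|\Pi v\|_{1/2}+h^{-1/2}\|v-\Pi v\|_0\lesssim\|v\|_{1/2}. \tag{3}$$
Together, (2) and (3) give, for such $v$ and any discrete $u_l$,
$$\|u_l\|_{1/2}\lesssim\|v\|_{1/2}+h^{-1/2}\|u_l-v\|_0. \tag{4}$$

### 2.3 Reductions and the block Calderón preconditioner

A node on $\Sigma$ has $m$ copies, one on each sheet. Every other node has two.

**Definition 1.** A *reduction* is a family of sets $S_l\subset\mathcal N_l$ such that $J$ maps $X=\prod_lX_l$ onto $Z_h$, where $X_l=\operatorname{span}\{\varphi_a:a\in S_l\}$. Its *redundancy* is $R=\dim X-N$.

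At each node the kernel of $J$ consists of the constant vectors. So $(S_l)$ is a reduction exactly when at most one copy of each node is deleted. Moreover, $R$ is the number of *redundant nodes*, those that keep all their copies.

As in [7], the dual space $Y_l$ is spanned by the indicator functions of the cells $D_a$, $a\in S_l$. Let $M_l$ be the Gram matrix between $X_l$ and $Y_l$, and let $V_{\kappa,l}$ be the Galerkin matrix of $\mathsf V_\kappa$ on $Y_l$. The preconditioned matrix of [7] is $\operatorname{diag}(M_l^{-1}V_{\kappa,l}M_l^{-T})\,J^TA_\kappa J$. Apart from $R$ zeros, it has the same eigenvalues as $P_\kappa A_\kappa$, where
$$P_\kappa=\sum_lJ_lM_l^{-1}V_{\kappa,l}M_l^{-T}J_l^T .$$
The matrix $P_\kappa A_\kappa$ is invertible by Lemma 7. We write $\kappa_{sp}$ for the ratio of the largest to the smallest modulus of its eigenvalues.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $P_0A_0$. Lemma 7 provides an integer $n=n(\kappa,\Gamma)$ such that
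$$\lambda_{N+1-n}/\lambda_n\ \lesssim\ \kappa_{sp}\ \lesssim\ \lambda_N/\lambda_1. \tag{5}$$
We may therefore work with $\kappa=0$ and real functions, provided our lower bounds use test spaces of any fixed dimension $n$.

By the additive Schwarz lemma [16, Lemma 2.5], the $\lambda_k$ are the min-max values of $\mathsf a(j)/\mathsf b(j)$, where
$$\mathsf b(j)=j^TP_0^{-1}j=\min_{u\in X,\ Ju=j}\sum_l\|u_l\|_*^2,\qquad \|u_l\|_*^2=\sup_{\psi\in Y_l\setminus\{0\}}\frac{\langle u_l,\psi\rangle^2}{\langle\mathsf V_0\psi,\psi\rangle}. \tag{6}$$

The following objects describe the norm $\|\cdot\|_*$. Let $x_l\in X_l$ satisfy $\bar x_l=1$ on $S_l$. By Lemma 4,
$$\tfrac12\le x_l\le2\ \text{ on }S_l,\qquad x_l=0\ \text{ on }\mathcal N_l\setminus S_l. \tag{7}$$
Given $u_l\in X_l$, let $U_l$ be the Laplace single layer potential with density in $Y_l$ such that $\bar U_l=\bar u_l$ on $S_l$. Let $g_l$ be the trace of $\chi U_l$ on $\partial\Omega_l$, where $\chi\in C_c^\infty(\mathbb R^3)$ is fixed and equals one near $\Gamma$. Finally, put
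$$e_l(a)=u_l(a)-x_l(a)\bar U_l(a),\qquad a\in\mathcal N_l .$$
Lemma 5 states that
$$\|\nabla U_l\|_{L^2(\mathbb R^3)}^2+\|g_l\|_{1/2}^2+h\sum_a|e_l(a)|^2+h\max_a|u_l(a)|^2\lesssim\|u_l\|_*^2. \tag{8}$$

## 3 Calderón Preconditioning for Arbitrary Reductions

Fix $n$. Choose closed intervals $E_1,\dots,E_n\subset(0,1)$ of positive length, and functions $\theta_k\in C_c^\infty(0,1)$ with disjoint supports such that $\theta_k=1$ near $E_k$. For $h\le r\le1/4$ and $\alpha\in\mathbb R^n$ we define
$$\omega_r(t)=\min\Big\{1,\frac{\log_+(1/(2|t|))}{\log(1/(2r))}\Big\},\qquad w_{r,\alpha}(t,z)=\omega_r(t)\sum_k\alpha_k\theta_k(z).$$
By Lemma 2,
$$\|w_{r,\alpha}\|_{1/2}^2+\|I_hw_{r,\alpha}\|_{1/2}^2\lesssim|\alpha|^2/L_r. \tag{9}$$

### 3.1 Large eigenvalues

These come from the free edges, whichever nodes are deleted.

**Proposition 1.** *Every reduction satisfies $\lambda_{N+1-n}\gtrsim L_h^2$.*

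*Proof.* Choose $q$ supported in $[h^{1/2},2h^{1/4}]$, with $0\le q(d)\le1/d$, with $|q'(d)|\lesssim d^{-2}$, and with $q(d)=1/d$ on $[2h^{1/2},h^{1/4}]$. Fix nonzero smooth functions $\vartheta_k\ge0$ supported in $E_k$. On $\Gamma_1$ set
$$p(s,z)=q(1-s)\sum_k\alpha_k\vartheta_k(z),\qquad f(j)=\sum_{a\in\Gamma_1\setminus\Sigma}|D_a|\,p(a)\,j_1(a),$$
and let $p=0$ on the other panels. The Cauchy–Schwarz inequality, Lemma 1(a) and Lemma 3 give
$$f(j)^2\lesssim L_h|\alpha|^2\int_{\Gamma_1}\frac{j_1^2}{1-s}\lesssim L_h|\alpha|^2\,\mathsf a(j).$$
Thus $f^TA_0^{-1}f\lesssim L_h|\alpha|^2$.

For $l\in\{1,m\}$, let $y_l\in X_l$ satisfy $\bar y_l=p$ on $S_l$, and let $\psi_l=\sum_ay_l(a)1_{D_a}$. The matrix $M_l$ is symmetric by Lemma 4, so
$$f^TP_0f=\langle\mathsf V_0\psi_1,\psi_1\rangle+\langle\mathsf V_0\psi_m,\psi_m\rangle .$$
The same lemma gives
$$\Big\|\psi_l-\sum_ax_l(a)p(a)1_{D_a}\Big\|_0^2\lesssim h^2\sum_{a\sim b}|p(a)-p(b)|^2\lesssim h^{1/2}|\alpha|^2 .$$

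We test with $w=w_{r,\alpha}(1-s,z)$, where $r=3h^{1/4}$. This function is supported in $s\ge1/2$, and it equals $\alpha_k$ on each cell whose node satisfies $q(1-s)\vartheta_k(z)\ne0$. Every node of $\Gamma_1\setminus\Sigma$ is kept on sheet $1$ or sheet $m$, so $x_1+x_m\ge1/2$ there. Hence
$$\int_{\Gamma_1}(\psi_1+\psi_m)\,w\ge(cL_h-Ch^{1/4})|\alpha|^2 .$$
By (1) and (9), $f^TP_0f\gtrsim L_h^3|\alpha|^2$. The quotient $f^TP_0f/f^TA_0^{-1}f$ is therefore $\gtrsim L_h^2$ on a space of dimension $n$. ∎

### 3.2 An obstruction at the junction

To $u\in X$ we attach the measure
$$\mu_u=\sum_l\Big(|\nabla U_l|^2\,dx+h\sum_{a\in\mathcal N_l}|e_l(a)|^2\delta_a\Big)$$
on $\mathbb R^3$. By (8), its mass is $\lesssim\sum_l\|u_l\|_*^2$.

We shall test $m$ jumps simultaneously. For this we allow $u$ to take values in $\mathbb R^m$, so that $\mu_u$ is the sum of the measures of its components. Let $\epsilon_1,\dots,\epsilon_m$ be the standard basis of $\mathbb R^m$, and put $\beta_i=\epsilon_i-\epsilon_{i-1}$. Since $m\ge3$, the vectors $\beta_i$ and $\beta_{i+1}$ are linearly independent.

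**Proposition 2.** *There are constants $K\ge1$ and $c_*>0$ with the following property. Consider a reduction of redundancy $R$, a point $p\in\Sigma$ and a radius $r\ge Kh\sqrt{1+R}$ with $B(p,2r)\cap\partial\Gamma=\emptyset$. Let $u\in X^m$ satisfy $(Ju)_i=\beta_i$ on $\Gamma_i\cap B(p,2r)$ for all $i$. Then*
$$\mu_u(B(p,2d))\ge c_*d\qquad\text{for some }d\in(0,r].$$

*Proof.* Call a node *inner at scale $d$* if it and all its neighbours lie in $B(p,d)\setminus\Sigma$. There are $K_0\ge2$ and $c_1>0$ such that each panel has at least $c_1(d/h)^2$ inner nodes whenever $K_0h\le d\le r$. We suppose that
$$\mu_u(B(p,2d))\le\tau^4d\qquad\text{for all }d\in[K_0h,r],$$
and derive a contradiction for a large constant $K\ge K_0$ and a small constant $\tau<1/20$.

Let $\gamma_l=\gamma_l(d)\in\mathbb R^m$ be the mean of $U_l$ over $B(p,2d)$. It depends continuously on $d$. The scaled trace and Poincaré inequalities give
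$$\int_{\Gamma\cap B(p,2d)}|U_l-\gamma_l|^2\lesssim d\int_{B(p,2d)}|\nabla U_l|^2\le\tau^4d^2 .$$
For a node $a\in B(p,d)$ set
$$\Delta(a)=\sum_{l:\,a\in\mathcal N_l}\big(|\bar U_l(a)-\gamma_l|+|e_l(a)|\big).$$
Then $\sum_a\Delta(a)^2\le C\tau^4(d/h)^2$. Call $a$ *good* if $\Delta(a)\le\tau$. At most $C\tau^2(d/h)^2$ nodes of $B(p,d)$ fail to be good. At a good node of $\Gamma_i$, the identity $u_i(a)-u_{i-1}(a)=\beta_i$ yields
$$|x_i(a)\gamma_i-x_{i-1}(a)\gamma_{i-1}-\beta_i|\le2\tau. \tag{10}$$

Call an inner node *clean* if it and all its neighbours are good. Nodes have boundedly many neighbours. Hence, for small $\tau$, each panel has at least $\frac12c_1(d/h)^2$ clean nodes at every scale $d\in[K_0h,r]$.

*Step 1: the scale $d=r$.* We have $R\le K^{-2}(r/h)^2$. For large $K$, each panel $\Gamma_i$ therefore has a clean node $a_i$ such that neither $a_i$ nor any of its neighbours is redundant. Each of these nodes is kept on exactly one sheet $l\in\{i-1,i\}$, and we say that $\Gamma_i$ *claims* every sheet arising in this way.

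If $\Gamma_i$ claims sheet $l$, then by (7) and (10) the vector $\gamma_l$ lies within $4\tau$ of
$$T_i=\{c\beta_i:\ \tfrac12\le|c|\le2\}.$$
The compact sets $T_l$ and $T_{l+1}$ are disjoint. So for small $\tau$ no sheet is claimed by both of its panels. There are $m$ panels and $m$ sheets, so each panel claims exactly one sheet. Panels and sheets alternate around a cycle of length $2m$, which has just two perfect matchings. Thus either every $\Gamma_i$ claims sheet $i$, or every $\Gamma_i$ claims sheet $i-1$.

The two cases are mirror images, and we treat the first. Then $u_{i-1}=0$ and $u_i=\beta_i$ at $a_i$ and at its neighbours. Consequently $\bar U_i(a_i)=\bar u_i(a_i)=\beta_i$. Since $a_i$ is good, the function
$$\Phi(d)=\max_l|\gamma_l(d)-\beta_l|$$
satisfies $\Phi(r)\le\tau$.

*Step 2: smaller scales.* Suppose that $\Phi(d)\le1/10$, and let $a\in\Gamma_i$ be good at scale $d$. By (7) and (10),
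$$|(x_i(a)-1)\beta_i-x_{i-1}(a)\beta_{i-1}|\le\tfrac4{10}+2\tau<\tfrac12 .$$
The component of this vector with index $i-2$ equals $x_{i-1}(a)$. So (7) forces
$$a\notin S_{i-1}\qquad\text{for every good node }a\in\Gamma_i. \tag{11}$$
At a clean node of $\Gamma_i$ we again obtain $\bar U_i=\bar u_i=\beta_i$, and therefore $\Phi(d)\le\tau$.

Thus $\Phi$ takes no value in $(\tau,1/10]$. By continuity, $\Phi\le\tau$ on all of $[K_0h,r]$, and (11) holds at each of these scales.

*Step 3: the scale $d=K_0h$.* If $C\tau^2K_0^2<1$, every node of $B(p,d)$ is good. This ball contains a node of $\Sigma$, which lies on all panels. By (11), all of its copies have been deleted. This is impossible for a reduction, so the proposition holds with $c_*=\tau^4$. ∎

**Proposition 3.** *Every reduction of redundancy $R$ satisfies $\lambda_n\lesssim1/\Lambda(R)$.*

*Proof.* We first show that $\lambda_n\lesssim1$. Take $j=J_1\sum_k\alpha_k\varphi_{a_k}$ with distinct nodes $a_k\in\Gamma_1\setminus\Sigma$. Then $\mathsf a(j)\lesssim h|\alpha|^2$ by (1) and (2). If $Ju=j$, then $\alpha_k=u_1(a_k)-u_m(a_k)$, so (8) gives $\mathsf b(j)\gtrsim h|\alpha|^2$.

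Now put $r=Kh\sqrt{1+R}$. If $r$ exceeds a small fixed constant, then $\Lambda(R)\simeq1$ and we are done. Otherwise $L_r\simeq\Lambda(R)$. We regard $E_k$ as a subset of $\Sigma$ and let $O_k\subset\mathbb R^3$ be its $2r$-neighbourhood. These sets are disjoint and do not meet $\partial\Gamma$.

Suppose that $u\in X^m$ has jump $(\beta_i)$ on $\Gamma\cap O_k$. Proposition 2 supplies a ball $B(p,2d(p))$ for every $p\in E_k$. By Vitali's lemma, some disjoint subfamily has fivefold dilates that cover $E_k$. Hence
$$\mu_u(O_k)\ge c_*|E_k|/20 .$$

It follows that there is an index $\nu(k)$ with the following property. Every scalar $u\in X$ whose jump on $\Gamma\cap O_k$ is the $\nu(k)$-th component of $(\beta_i)$ satisfies
$$\mu_u(O_k)\ge c_*|E_k|/(20m).$$
Indeed, if each index admitted a counterexample, these $m$ counterexamples would be the components of an element of $X^m$ violating the preceding bound.

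Now take
$$j=\sum_k\alpha_k\,J_{\nu(k)}I_h\big(\omega_{3r}(t)\theta_k(z)\big).$$
On $\Gamma\cap O_k$, this jump is $\alpha_k$ times the $\nu(k)$-th component of $(\beta_i)$. So every $u\in X$ with $Ju=j$ has $\mu_u(O_k)\gtrsim\alpha_k^2$, and $\mathsf b(j)\gtrsim|\alpha|^2$. On the other hand, $\mathsf a(j)\lesssim|\alpha|^2/L_r$ by (1) and (9). ∎

### 3.3 Condition number estimate

**Theorem 1.** *Let $\Gamma$ and its meshes be as in Section 2.1, and fix $\kappa\ge0$. For every reduction of redundancy $R$, the block Calderón preconditioner satisfies*
$$\kappa_{sp}\gtrsim L_h^2\,\log\Big(2+\frac N{1+R}\Big).$$

*Proof.* Insert Propositions 1 and 3 into (5). ∎

## 4 Calderón Preconditioning for Particular Reductions

Let $\delta\in[0,1]$, possibly depending on $h$. We compare three choices, described in the unfolded coordinate $t$ of each sheet.

(i) *Full spaces.* Here $S_l=\mathcal N_l$ for all $l$.

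(ii) *Strip reduction*, for $m=3$. Here
$$S_1=\{a\in\mathcal N_1:t\ge-\delta\},\qquad S_2=\mathcal N_2,\qquad S_3=\emptyset .$$
The single strip of [7] is $\delta=0$, fixed overlap is a fixed $\delta\in(0,1)$, and partial reduction is $\delta=1$.

(iii) *Cyclic reduction*, for any $m\ge3$. Here
$$S_l=\{a\in\mathcal N_l:t\ge-\delta\}\quad(1\le l<m),\qquad S_m=\{a\in\mathcal N_m:t>0\}.$$
Each sheet keeps its first panel. All sheets but one also keep the junction and a strip of the next panel.

In (ii) and (iii) we have $R\lesssim\delta h^{-2}$. In particular, $R=0$ when $\delta=0$.

**Proposition 4.** *In all three cases, $\lambda_N\lesssim L_h^2$.*

*Proof.* By (1) and (6), it suffices to show that $\|u_l\|_{1/2}\lesssim L_h\|u_l\|_*$ on $X_l$. If $S_l\neq\emptyset$, there is an open rectangle $Q\subset\mathcal I_l$ with $\mathcal N_l\cap Q\subset S_l\subset\overline Q$. Put
$$\zeta=\min\{1,(h^{-1}\operatorname{dist}(\cdot,\mathbb R^2\setminus Q)-1)_+\},\qquad u'=\Pi(\zeta g_l)\in X_l .$$
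Lemma 1(c) gives $\|\zeta g_l\|_{1/2}\lesssim L_h\|g_l\|_{1/2}$.

On the cells $D_a$ with $a\in S_l$, the function $u_l-u'\in X_l$ has the same means as $(1-\zeta)g_l+(\zeta g_l-u')$. On these cells, $1-\zeta$ vanishes at distance more than $2h$ from $\partial Q$. Lemma 4, Lemma 1(b) and (3) therefore yield
$$h^{-1/2}\|u_l-u'\|_0\lesssim L_h\|g_l\|_{1/2}.$$
The claim follows from (2), (3) and (8). ∎

**Proposition 5.** *We have $\lambda_1\gtrsim1$ in case (i), $\lambda_1\gtrsim L_{\delta+h}^{-2}$ in case (ii), and $\lambda_1\gtrsim L_{\delta+h}^{-1}$ in case (iii).*

*Proof.* Given $j\in Z_h$, define on $\mathbb R^2$
$$f_i(t,z)=j_i(|t|,z),\qquad c_l=f_1+\dots+f_l,\qquad\sigma=1_{\{t>0\}}c_m .$$
These functions are continuous. By Lemma 3, their squared $H^{1/2}$-norms are $\lesssim\mathsf a(j)$.

Let $h_*\simeq h$ be the least distance from $\Sigma$ of a node not on $\Sigma$. Put
$$d=\max\{\delta,h_*\},\qquad\eta(t)=(1-|t|/d)_+,\qquad\xi=1_{\{t>0\}}(1-\eta),$$
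so that $L_d\simeq L_{\delta+h}$. Let $\tilde\eta$ equal $\eta$ for $t\ge0$, equal $1$ on $[-\delta-h,0]$, vanish for $t\le-\delta-h-d$, and be linear in between. We define functions $v_l$ and $\hat v_l$ as follows.

- In case (i), $v_l=\hat v_l=c_l$ for $l<m$, and $v_m=\hat v_m=\sigma$.
- In case (iii), $v_l=\eta c_l+\xi f_l$ for $l<m$, and $v_m=\eta\sigma+\xi f_m$. For all $l$ we set $\hat v_l=\eta c_l+(1-\tilde\eta)f_l$.
- In case (ii), $v_1$ and $\hat v_1$ are as in (iii), while $v_2=\hat v_2=\sigma-f_3-\xi f_1$ and $v_3=\hat v_3=0$.

Substitution shows that $v_i(s,z)-v_{i-1}(-s,z)=j_i(s,z)$ for $s\ge0$, and that $v_l$ vanishes at the deleted nodes. Hence $u_l=I_hv_l$ defines an element $u\in X$ with $Ju=j$. Moreover, $\hat v_l=v_l$ on every cell $D_a$ with $a\in S_l$. By (1), (2) and (6),
$$\|u_l\|_*\lesssim\|\hat v_l\|_{1/2}+h^{-1/2}\|u_l-v_l\|_0 .$$

On each triangle, $|u_l-v_l|$ is bounded by the oscillation of $v_l$. In the coordinates $(s,z)$, a triangle of one panel meets boundedly many triangles of any other panel. Elementwise norm equivalence, (2) and Lemma 1(b) thus give
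$$h^{-1}\|u_l-v_l\|_0^2\lesssim\sum_i\Big(h\|\nabla f_i\|_0^2+\frac h{d^2}\int_{|t|<Cd}f_i^2\Big)\lesssim L_d\,\mathsf a(j). \tag{12}$$
In case (i), the integral and the factor $L_d$ are absent.

By Lemma 1(c), multiplication by $\eta$ or $\tilde\eta$ increases a squared $H^{1/2}$-norm by a factor $\lesssim L_d$. For $\xi$ the factor is $\lesssim L_d^2$. Among the functions $\hat v_l$, only $\hat v_2$ in case (ii) contains $\xi$. The three estimates now follow from (6). ∎

The larger loss in case (ii) does occur, because sheet $2$ is forced to carry a step across the junction.

**Proposition 6.** *In case (ii), $\lambda_n\lesssim L_{\delta+h}^{-2}$.*

*Proof.* By Proposition 3 we may assume that $\delta+h$ is small. Put $r=(\delta+h)^{1/2}$ and $j=J_1I_hw_{r,\alpha}$. Then $\mathsf a(j)\lesssim|\alpha|^2/L_{\delta+h}$.

Let $u\in X$ satisfy $Ju=j$. Since $u_3=0$ and $j_3=0$, we have $u_2=0$ on $\Gamma_3$. At the nodes of $\Gamma_2$ with $s>\delta$ we have $u_1=0$, so $u_2=-w_{r,\alpha}$ there.

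Let $g^\circ$ equal $\bar g_2(a)=\bar u_2(a)$ on each cell $D_a$, $a\in\mathcal N_2$. Then
$$g^\circ(t,z)-g^\circ(-t,z)=-\alpha_k\qquad\text{for }z\in E_k,\quad\delta+2h<t<r-2h .$$
The fractional Poincaré inequality gives $\sum_a\|g_2-g^\circ\|^2_{L^2(D_a)}\lesssim h\|g_2\|_{1/2}^2$. With Lemma 1(a) and (8) we obtain
$$|\alpha|^2\log\frac{r-2h}{\delta+2h}\lesssim\int_{t>0}\frac{|g_2(t,z)-g_2(-t,z)|^2}t+\|g_2\|_{1/2}^2\lesssim\|u_2\|_*^2 .$$
Thus $\mathsf b(j)\gtrsim L_{\delta+h}|\alpha|^2$. ∎

**Theorem 2.** *Let $\Gamma$ and its meshes be as in Section 2.1, and fix $\kappa\ge0$. Uniformly in $\delta\in[0,1]$, the block Calderón preconditioner satisfies*
$$\kappa_{sp}\simeq\begin{cases}L_h^2&\text{for the full spaces},\\ L_h^2\,L_{\delta+h}^2&\text{for the strip reduction }(m=3),\\ L_h^2\,L_{\delta+h}&\text{for the cyclic reduction}.\end{cases}$$

*Proof.* The upper bounds follow from (5) and Propositions 4 and 5. The lower bound for the strip follows from (5) and Propositions 1 and 6. The other two lower bounds follow from Theorem 1, since $R\lesssim\delta h^{-2}$ implies $\Lambda(R)\gtrsim L_{\delta+h}$. ∎

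**Corollary 1.** *In the same setting, and uniformly in $R\ge0$, the minimum of $\kappa_{sp}$ over all reductions of redundancy at most $R$ is $\simeq L_h^2\Lambda(R)$. A cyclic reduction attains this order.*

*Proof.* Since $\Lambda$ is decreasing, Theorem 1 gives the lower bound. For the upper bound take $\delta=\min\{1,cRh^2\}$ with a small constant $c$. The cyclic reduction then has redundancy at most $R$, and $L_{\delta+h}\lesssim\Lambda(R)$. ∎

## 5 General Block Diagonal Preconditioners

We now ask how much is gained by replacing the single layer blocks with better ones.

**Theorem 3.** *Let $\Gamma$ and its meshes be as in Section 2.1, and let $\kappa=0$. Consider all reductions of redundancy at most $R$, and all preconditioners $P=\sum_lJ_lC_lJ_l^T$ with symmetric positive definite matrices $C_l$ of size $\dim X_l$. Uniformly in $R\ge0$, the infimum of the spectral condition number of $PA_0$ is $\simeq\Lambda(R)^2$. A cyclic reduction with exact block inverses attains this order.*

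*Proof.* For the upper bound, take the cyclic reduction of Corollary 1 and $C_l=(J_l^TA_0J_l)^{-1}$. Then $\lambda_{\max}\le m$. By (4), (12) and Lemma 1(c), the decomposition in Proposition 5 satisfies $\|u_l\|_{1/2}^2\lesssim L_{\delta+h}^2\mathsf a(j)$. Hence $\lambda_{\min}\gtrsim\Lambda(R)^{-2}$.

For the lower bound, we first reduce to exact block inverses by a classical argument (cf. [9]). The Schwarz lemma gives $\mathsf a(J_lu_l)\le\lambda_{\max}\,u_l^TC_l^{-1}u_l$ for $u_l\in X_l$. Summing over $l$ and minimizing, we obtain
$$\min_{u\in X,\ Ju=j}\sum_l\mathsf a(J_lu_l)\le\lambda_{\max}\,j^TP^{-1}j\le\frac{\lambda_{\max}}{\lambda_{\min}}\,\mathsf a(j). \tag{13}$$

We work in the square $Q_0=[-\frac14,\frac14]\times[\frac14,\frac34]$ of sheet $2$. The cells of redundant nodes and junction nodes have total area at most $\varepsilon=C(Rh^2+h)$, where $C\ge1$. If $\varepsilon$ is not small, then $\Lambda(R)\simeq1$ and there is nothing to prove. Otherwise $L_\varepsilon\simeq\Lambda(R)$.

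Let $\mathcal A\subset Q_0$ be the part covered by cells of nodes of $\Gamma_2\setminus\Sigma$ that are kept only on sheet $2$. Let $\mathcal B\subset Q_0$ be the part covered by cells of the other non-redundant nodes off $\Sigma$. A reflection of $\Gamma$ exchanges the two sides of $\Gamma_2$, so we may assume that $|\mathcal A|\ge1/24$. We also have $|\mathcal B|\ge1/8-\varepsilon\geq 1/24$.

Take $w$ and $H$ from Lemma 8, and put $j=J_1I_h[w(-t,z)]$. Then $j_2=-w$ at the nodes of $\Gamma_2$, and $j_3=0$. Any $u\in X$ with $Ju=j$ therefore has $u_2=-w$ at the nodes defining $\mathcal A$, and $u_2=0$ at those defining $\mathcal B$.

Let $u^\circ=u_2(a)$ on $D_a$. By (2), $\|u_2-u^\circ\|_{L^2(Q_0)}^2\lesssim h\|u_2\|_{1/2}^2$. Hence
$$\|u_2\|_{1/2}^2\gtrsim\int_{Q_0}\int_{Q_0}\frac{|u^\circ(x)-u^\circ(y)|^2}{(|x-y|+h)^3}\,dy\,dx\ge\int_{\mathcal A\cap H}\int_{\mathcal B}\frac{dy\,dx}{(|x-y|+h)^3}.$$
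By (1) and (4), $\mathsf a(j)\lesssim\|w\|_{1/2}^2+h\|\nabla w\|_\infty^2$. Lemma 8 now gives $\mathsf a(J_2u_2)\gtrsim L_\varepsilon^2\,\mathsf a(j)$ with $j\neq0$, and (13) completes the proof. ∎

## 6 Conclusions

For the Neumann problem on the multi-screens considered here, the $O(|\log h|^2)$ estimate of [7] cannot be improved by any deletion of nodal basis functions. It cannot even be maintained unless the redundancy is proportional to $N$. Without redundancy, the single strip costs two further logarithms. The cyclic reduction costs one, which is optimal. At $\kappa=0$, no choice of positive definite blocks gives a bounded condition number with redundancy $o(N)$.

These results concern spectral condition numbers at a fixed wave number on quasi-uniform meshes. They are not lower bounds on GMRES iteration counts, and they do not locate the mesh size at which the cyclic reduction overtakes the single strip. We have not treated the Dirichlet problem, multi-screens of type B, or reductions that change the nodal basis.

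## Appendix A: Auxiliary Lemmas

### A.1 Cut-offs and jumps

The first two lemmas are variants of the logarithmic estimates familiar from substructuring [16, Chapter 4].

**Lemma 1.** *Let $f\in H^{1/2}(\mathbb R^2)$ and $0<d\le1$. Let $\varrho$ be the distance to a union of at most four lines, and let $C$ be a fixed constant.*

*(a) The maps $f\mapsto f(|t|,z)$ and $f\mapsto1_{\{t>0\}}(f(t,z)-f(-t,z))$ are bounded on $H^{1/2}(\mathbb R^2)$. If $f$ vanishes on a half-plane $G$, then $\int_{\mathbb R^2\setminus G} f^2/\operatorname{dist}(\cdot,G)\lesssim\|f\|_{1/2}^2$.*

*(b) We have $\int_{\varrho<Cd}f^2\lesssim d\,L_d\|f\|_{1/2}^2$.*

*(c) Let $\zeta$ be Lipschitz, with $|\zeta|\le1$, $|\nabla\zeta|\le C/d$, and $\nabla\zeta=0$ where $\varrho>Cd$. Then $\|\zeta f\|_{1/2}^2\lesssim L_d^2\|f\|_{1/2}^2$. If $\zeta$ itself vanishes where $\varrho>Cd$, then $L_d^2$ can be replaced by $L_d$.*

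*Proof.* (a) Both maps are bounded on $L^2$ and on $H^1$, and we interpolate. For the last claim, restrict one variable in the Gagliardo integral $\iint|f(x)-f(y)|^2|x-y|^{-3}$ to $G$.

(b) It suffices to consider the line $t=0$. Split $f$ at frequency $1/d$ in the variable $t$. By the Cauchy–Schwarz inequality, the low part has squared $L^\infty_tL^2_z$-norm $\lesssim L_d\|f\|_{1/2}^2$. The high part has squared $L^2$-norm $\lesssim d\|f\|_{1/2}^2$.

(c) We have
$$\|\zeta f\|_{1/2}^2\lesssim\|f\|_{1/2}^2+\int f^2k_\zeta,\qquad k_\zeta(x)=\int\frac{|\zeta(x)-\zeta(y)|^2}{|x-y|^3}\,dy .$$
In the first case $k_\zeta\lesssim(\varrho+d)^{-1}$, and in the second $k_\zeta\lesssim d(\varrho+d)^{-2}$. Apply (b) to the $O(L_d)$ regions $\varrho+d\simeq2^kd\lesssim1$. Their contributions are $\lesssim L_d\|f\|_{1/2}^2$ and $\lesssim2^{-k}L_d\|f\|_{1/2}^2$, respectively. The remaining region contributes $\lesssim\|f\|_0^2$. ∎

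**Lemma 2.** *Estimate (9) holds.*

*Proof.* The function $w=w_{r,\alpha}$ is the trace on $y=0$ of $\omega_r(\sqrt{t^2+y^2})\sum_k\alpha_k\theta_k(z)$. In polar coordinates, the squared $H^1(\mathbb R^3)$-norm of this extension is seen to be $\lesssim|\alpha|^2/L_r$. Furthermore, $|\nabla w|\lesssim|\alpha|/(L_r(|t|+r))$, so
$$h^{-1}\|w-I_hw\|_0^2\lesssim h|\alpha|^2/(rL_r^2).$$
Since $h\le r$, estimate (4) finishes the proof. ∎

**Lemma 3.** *Let $j=(j_i)$ be Lipschitz, with $j_i=0$ on $\partial\Gamma$ and $\sum_ij_i=0$ on $\Sigma$. Then*
$$\sum_i\|j_i(|t|,z)\|_{1/2}^2+\Big\|1_{\{t>0\}}\sum_ij_i(t,z)\Big\|_{1/2}^2\lesssim\mathsf a(j).$$

*Proof.* The Laplace double layer potential $U$ with jumps $j_i$ decays at infinity and satisfies $\|\nabla U\|^2_{L^2(\mathbb R^3\setminus\Gamma)}=\mathsf a(j)$. Let $p_l$ be the trace of $\chi U|_{\Omega_l}$. The Sobolev and trace inequalities in $\Omega_l$ give $\|p_l\|_{1/2}^2\lesssim\mathsf a(j)$. For all $s>0$ and $z\in\mathbb R$,
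$$j_i(s,z)=p_i(s,z)-p_{i-1}(-s,z),\qquad\sum_ij_i(s,z)=\sum_l\big(p_l(s,z)-p_l(-s,z)\big).$$
Now apply Lemma 1(a). ∎

### A.2 Gram matrices and block norms

**Lemma 4.** *For any $S_l\subset\mathcal N_l$, the matrix $M_l$ is symmetric and invertible, and (7) holds. If $y\in X_l$ and $\bar y=p$ on $S_l$, where $p$ is a function on $\mathcal N_l$, then*
$$\|y\|_0^2\lesssim h^2\sum_{a\in S_l}|p(a)|^2,\qquad\sum_{a\in\mathcal N_l}|y(a)-x_l(a)p(a)|^2\lesssim\sum_{a\sim b}|p(a)-p(b)|^2 .$$

*Proof.* For distinct vertices $a,b$ of a triangle $T$,
$$\int_{D_a\cap T}\varphi_a=\tfrac{22}{108}|T|,\qquad\int_{D_a\cap T}\varphi_b=\tfrac7{108}|T| .$$
So $M_l$ is symmetric. With $D=\operatorname{diag}(|D_a|)$, diagonal dominance gives $M_l\ge\frac29D$. The inverse of $\bar M=D^{-1}M_l$ is thus uniformly bounded on $\ell^2(S_l)$, which proves the first estimate.

We can write $\bar M=\frac{11}{18}I+\frac7{18}\Theta$, where $\Theta$ has nonnegative entries and row sums at most one. The vector $x_l|_{S_l}$ is the fixed point of the $\ell^\infty$-contraction $x\mapsto\frac{18}{11}-\frac7{11}\Theta x$. This map sends $[0,\frac{18}{11}]^{S_l}$ into $[\frac{72}{121},\frac{18}{11}]^{S_l}$, which proves (7).

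Finally, the nodal vector $e=y-x_lp$ vanishes off $S_l$. For $a\in S_l$ it satisfies
$$(\bar Me)(a)=\sum_{b\in S_l}\bar M_{ab}\,x_l(b)\,(p(a)-p(b)).$$
The bound on $\bar M^{-1}$ gives the second estimate. ∎

**Lemma 5.** *Estimate (8) holds.*

*Proof.* The density $\psi\in Y_l$ of $U_l$ solves $\langle\mathsf V_0\psi,\psi'\rangle=\langle u_l,\psi'\rangle$ for all $\psi'\in Y_l$. Hence
$$\|\nabla U_l\|_{L^2(\mathbb R^3)}^2=\langle\mathsf V_0\psi,\psi\rangle=\|u_l\|_*^2 .$$
The Sobolev and trace inequalities then bound $\|g_l\|_{1/2}$. Jensen's inequality on $D_a\times D_b$ gives $h\sum_{a\sim b}|\bar g_l(a)-\bar g_l(b)|^2\lesssim\|g_l\|_{1/2}^2$. So Lemma 4, with $p=\bar g_l=\bar U_l$, bounds $e_l$. Lastly,
$$h|\bar U_l(a)|^2\lesssim\|g_l\|_{L^4}^2\lesssim\|g_l\|_{1/2}^2,$$
which bounds $u_l(a)=x_l(a)\bar U_l(a)+e_l(a)$. ∎

### A.3 Condition number estimates for positive wave numbers

Let $Z$ be the completion, in the norm $\mathsf a^{1/2}$, of the complex-valued jumps in Lemma 3. We equip $\widetilde H^{-1/2}(\mathcal I_l)$ with the inner product induced by $\mathsf V_0$. The coercivity argument below is a standard one (cf. [11, Chapter 1]).

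**Lemma 6.** *Let $\kappa>0$. On these spaces, $\mathsf a_\kappa-\mathsf a_0$ and $\mathsf V_\kappa-\mathsf V_0$ define Hilbert–Schmidt operators. There are $\theta\in(0,\pi/2)$ and $c>0$ such that*
$$\operatorname{Re}\big(e^{\mathrm i\theta}\mathsf a_\kappa(j,j)\big)\ge c\,\mathsf a(j),\qquad\operatorname{Re}\big(e^{-\mathrm i\theta}\langle\mathsf V_\kappa\psi,\psi\rangle\big)\ge c\,\langle\mathsf V_0\psi,\psi\rangle .$$

*Proof.* Let $f\in H^{-1}(\mathbb R^3)$ be supported in $\Gamma$, and let $B\supset\Gamma$ be an open ball. Since
$$-\Delta\big((\mathcal G_\kappa-\mathcal G_0)*f\big)=\kappa^2\mathcal G_\kappa*f\in H^1_{\rm loc},$$
convolution with $\mathcal G_\kappa-\mathcal G_0$ maps such $f$ boundedly into $H^3(B)$. The embedding $H^3(B)\subset H^1(B)$ has singular values $O(k^{-2/3})$, which are square summable. This handles $\mathsf V_\kappa-\mathsf V_0$ and the curl term of $\mathsf a_\kappa-\mathsf a_0$.

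By Lemma 3, the map $j\mapsto F_j\in H^{-1}(\mathbb R^3)$ factors through the embeddings $H^{1/2}(\Gamma_i)\subset L^2(\Gamma_i)\subset H^{1/2}(\Gamma_i)'$. Each of them has singular values $O(k^{-1/4})$. So the remaining term of $\mathsf a_\kappa$ has singular values $O(k^{-1})$.

Next, $\operatorname{Im}\mathcal G_\kappa(x)=\frac\kappa{16\pi^2}\int_{\mathbb S^2}e^{\mathrm i\kappa\omega\cdot x}\,d\omega$. Therefore
$$\operatorname{Im}\langle\mathsf V_\kappa\psi,\psi\rangle=\frac\kappa{16\pi^2}\int_{\mathbb S^2}|\hat\psi(\kappa\omega)|^2d\omega,\qquad\operatorname{Im}\mathsf a_\kappa(j,j)=-\frac{\kappa^3}{16\pi^2}\int_{\mathbb S^2}|\omega\cdot\hat F_j(\kappa\omega)|^2d\omega .$$
If one of these expressions vanishes, so does the far field of $\mathcal G_\kappa*\psi$ or of $\operatorname{div}(\mathcal G_\kappa*F_j)$, respectively. These potentials belong to $L^2_{\rm loc}$, and $\mathbb R^3\setminus\Gamma$ is connected. By Rellich's lemma and analyticity, the potential in question is zero. Thus $\psi=0$ or $\operatorname{div}F_j=0$, and the latter forces $j_i=0$ on each flat panel.

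We claim that $\operatorname{Re}\mathsf a_\kappa(j,j)-T\operatorname{Im}\mathsf a_\kappa(j,j)\ge\frac12\mathsf a(j)$ for all $j$ once $T$ is large. Otherwise there are unit vectors violating this inequality along a sequence $T\to\infty$. A subsequence converges weakly, and by compactness its limit $j$ has $\operatorname{Im}\mathsf a_\kappa(j,j)=0$. So the limit is zero. Compactness then gives $\operatorname{Re}\mathsf a_\kappa\to1$ along the subsequence, a contradiction.

The same argument applies to $\operatorname{Re}\mathsf V_\kappa+T\operatorname{Im}\mathsf V_\kappa$. We take $\theta=\arctan T$ for a common large $T$. ∎

**Lemma 7.** *For $\kappa\ge0$ there is $n=n(\kappa,\Gamma)$ such that, for every reduction, the eigenvalues $\lambda$ of $P_\kappa A_\kappa$ satisfy*
$$\lambda_1\lesssim\min|\lambda|\lesssim\lambda_n,\qquad\lambda_{N+1-n}\lesssim\max|\lambda|\lesssim\lambda_N .$$

*Proof.* We may assume that $\kappa>0$. The map $f\mapsto(M_l^{-T}J_l^Tf)_l$ is an isometry from the $P_0$-norm into $\prod_l\widetilde H^{-1/2}(\mathcal I_l)$. By Lemma 6, the matrix $\tilde P=P_0^{-1/2}P_\kappa P_0^{-1/2}$ therefore satisfies
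$$\operatorname{Re}(e^{-\mathrm i\theta}\tilde P)\ge c,\qquad\|\tilde P-I\|_F\le C,$$
where $\|\cdot\|_F$ is the Frobenius norm. It follows that $\operatorname{Re}(e^{\mathrm i\theta}\tilde P^{-1})\ge c'$ and $\|\tilde P^{-1}-I\|_F\le C'$. The matrix $A_0^{-1/2}A_\kappa A_0^{-1/2}$ obeys bounds of the latter form too, with the same $\theta$.

Put $B_\kappa=P_\kappa^{-1}$. If $A_\kappa j=\lambda B_\kappa j$ with $j\neq0$, then
$$|\lambda|=\frac{|j^*A_\kappa j|}{|j^*B_\kappa j|}\simeq\frac{j^*A_0j}{j^*B_0j}.$$
This proves $\lambda_1\lesssim|\lambda|\lesssim\lambda_N$.

For $\rho>0$ set
$$W=(A_0+\rho B_0)^{-1/2},\qquad A_\kappa'=WA_\kappa W,\qquad B_\kappa'=\rho\,WB_\kappa W .$$
Then $A_0'+B_0'=I$. Uniformly in $\rho$, we have $\operatorname{Re}\,e^{\mathrm i\theta}(A_\kappa'+B_\kappa')\gtrsim I$, and both $A_\kappa'-A_0'$ and $B_\kappa'-B_0'$ have bounded Frobenius norm. Hence so does
$$(A_\kappa'+B_\kappa')^{-1}B_\kappa'-B_0'=(A_\kappa'+B_\kappa')^{-1}\big[(B_\kappa'-B_0')-(A_\kappa'+B_\kappa'-I)B_0'\big].$$

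Kahan's theorem [10] states that if $T_0$ is Hermitian and $T$ is any matrix of the same size, their eigenvalues can be paired so that the squared distances sum to at most $2\|T-T_0\|_F^2$. We apply it to the two matrices on the left. For a suitable ordering $\lambda_k^\kappa$ of the eigenvalues of $P_\kappa A_\kappa$, this gives
$$\sum_k\Big|\frac\rho{\lambda_k^\kappa+\rho}-\frac\rho{\lambda_k+\rho}\Big|^2\le C_0,$$
with $C_0$ independent of $\rho$, $h$ and the reduction.

Take $n>100C_0$. Among any $n$ indices, there is then one for which the difference is smaller than $1/10$. We make two choices of $\rho$.

- With $\rho=\lambda_{N+1-n}/9$ and the $n$ largest indices, we find an eigenvalue with $|\rho/(\lambda+\rho)|\le1/5$. Thus $|\lambda|\ge4\rho$.
- With $\rho=9\lambda_n$ and the $n$ smallest indices, we find an eigenvalue with $|\rho/(\lambda+\rho)-1|\le1/5$. Thus $|\lambda|\le\rho/4$. ∎

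### A.4 Interfaces between arbitrary sets

Estimate (14) below is a logarithmic interaction bound of the kind proved in [15]. We combine it with a connectedness argument to gain a second logarithm.

**Lemma 8.** *Let $\mathcal A,\mathcal B\subset Q_0$ be disjoint measurable sets of area at least $c_0=1/24$. Suppose that $|Q_0\setminus(\mathcal A\cup\mathcal B)|\le\varepsilon$, where $\varepsilon\ge h$ is sufficiently small. Then there are a nonempty set $H\subset Q_0$ and a Lipschitz function $w$, supported in $(-1,1)\times(0,1)$ and equal to one within distance $h$ of $H$, such that*
$$\int_{\mathcal A\cap H}\int_{\mathcal B}\frac{dy\,dx}{(|x-y|+h)^3}\gtrsim L_\varepsilon^2\big(\|w\|_{1/2}^2+h\|\nabla w\|_\infty^2\big).$$

*Proof.* Divide $Q_0$ into closed squares $q$ of side $r\in[\varepsilon^{1/4},2\varepsilon^{1/4}]$. Let $q^*$ be the rectangle formed by $q$ and the squares touching it. Call $q$ *mixed* if $\mathcal A$ and $\mathcal B$ both have area at least $c_0r^2$ in $q^*$.

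*Step 1: one mixed square.* We claim that
$$\int_{\mathcal A\cap q^*}\int_{\mathcal B\cap q^*}\frac{dy\,dx}{(|x-y|+h)^3}\gtrsim rL_\varepsilon\qquad\text{if }q\text{ is mixed}. \tag{14}$$
Let $\phi(v)$ be the area of the set of $x$ such that $x,x+v\in q^*$ and exactly one of these two points lies in $\mathcal A$. Since $q^*$ is convex, $\phi(kv)\le k\phi(v)$ for positive integers $k$. So $\Psi(\rho)=\int_{|v|<\rho}\phi$ satisfies $\Psi(k\rho)\le k^3\Psi(\rho)$. As $\Psi(5r)\gtrsim r^4$, we get $\Psi(\rho)\gtrsim r\rho^3$ for $\rho\le r$.

Pairs with a point outside $\mathcal A\cup\mathcal B$ contribute $O(\rho^2r^4)$ to $\Psi(\rho)$. Hence, for $r^2\le\rho\le r$, the pairs in $(\mathcal A\cap q^*)\times(\mathcal B\cap q^*)$ at distance less than $\rho$ have measure $\gtrsim r\rho^3$. Integrating against $3(\rho+h)^{-4}d\rho$ and using $h\le r^4$ proves (14).

*Step 2: many mixed squares.* Suppose that there are at least $r^{-5/4}$ mixed squares. Take $H=Q_0$ and a fixed cut-off function $w$. The rectangles $q^*$ have bounded overlap, so by (14) the double integral is $\gtrsim r^{-1/4}\gtrsim L_\varepsilon^2$.

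*Step 3: few mixed squares.* Suppose now that there are fewer than $r^{-5/4}$ mixed squares. We show that their union has a connected component $G$ of diameter at least $r^{1/2}$.

A square that is not mixed is of *type $\mathcal A$* if $|\mathcal B\cap q^*|<c_0r^2$, and of *type $\mathcal B$* if $|\mathcal A\cap q^*|<c_0r^2$. Since $\varepsilon\le r^4$, squares of opposite types can neither coincide nor touch. The squares of type $\mathcal B$ contain a part of $\mathcal A$ of area at most $c_0/4$, and likewise with $\mathcal A$ and $\mathcal B$ exchanged.

If all components had diameter less than $r^{1/2}$, their bounding boxes would have total area $\lesssim r^{1/2}\cdot r\cdot r^{-5/4}=r^{1/4}$. We could then choose two points outside all these boxes, in squares of opposite types. The union of the mixed squares separates these points in $Q_0$. If finitely many disjoint closed subsets of a square together separate two points, then one of them does (the Phragmén–Brouwer property). But the complement of each bounding box in $Q_0$ is connected and contains both points. This contradiction shows that $G$ exists.

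*Step 4: the test function.* Let $G$ consist of $k$ squares, so that $kr\gtrsim r^{1/2}$. Let $H$ be the union of the corresponding rectangles $q^*$. By (14), the double integral is $\gtrsim krL_\varepsilon$.

Let $r\le\rho\le r^{1/2}$. Since $G$ is connected, every ball of radius $\rho$ centred on $G$ meets $\gtrsim\rho/r$ of its squares. Viewing $\mathbb R^2$ as a plane in $\mathbb R^3$, we conclude that the $\rho$-neighbourhood of $G$ has volume $\lesssim kr\rho^2$. Dyadic summation then shows that
$$\min\Big\{1,\frac{\log_+\big(r^{1/2}/\operatorname{dist}(x,G)\big)}{\log\big(r^{-1/2}/3\big)}\Big\}$$
has squared $H^1(\mathbb R^3)$-norm $\lesssim kr/L_\varepsilon$.

Its trace $w$ equals one within distance $3r$ of $G$, and hence within distance $h$ of $H$. It satisfies $\|w\|_{1/2}^2\lesssim kr/L_\varepsilon$ and $h\|\nabla w\|_\infty^2\lesssim r^2\lesssim kr/L_\varepsilon$, which proves the lemma. ∎
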